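# The Lanczos method for the cubic regularization model from an arbitrary starting point

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Lanczos method minimizes the possibly nonconvex cubic regularization model over a Krylov subspace. Its known linear convergence bounds, due to Carmon and Duchi and to Jia, Liang, Shen and Zhang, concern one run started at the origin. We analyze the restart cycle of Jia et al. from an arbitrary point. This cycle combines $\ell$ Krylov vectors generated by the residual with $d$ Krylov vectors generated by the current point. We work in exact arithmetic and assume that the optimally shifted Hessian is positive definite, with condition number $\kappa$. If $\min(\ell,d)\ge\sqrt\kappa+1$, one cycle reduces the gap to the global minimum, from every starting point, by a factor that is at most six times the Chebyshev factor for $\min(\ell,d)$ conjugate gradient steps. If $d>\ell\ge(8+3\ln\kappa)\sqrt\kappa$, the worst-case factor equals the Chebyshev factor exactly. For $d\le\sqrt\kappa/2$, the cycle can stagnate. For the start at the origin, we improve both earlier bounds at every step and find the exact worst case when $\ell\ge2\sqrt\kappa$. We also obtain explicit rates for the nested restarting Lanczos method with sufficiently long cycles.

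**Key words.** Cubic regularization, Lanczos process, Restarting, Global convergence, Chebyshev polynomial, Conjugate gradient method

**AMS subject classifications.** 90C26, 90C06, 65K05, 65F10

## 1 Introduction

Each iteration of the cubic regularization of Newton's method [12, 4] requires the solution of

$$\min_{h\in\mathbb R^n}\Big\{m(h):=g^{\rm T}h+\frac12h^{\rm T}Hh+\frac\sigma3\|h\|^3\Big\},\tag{1.1}$$

where $\sigma>0$, $g\neq0$, and $H$ is symmetric with eigenvalues $\theta_1\le\dots\le\theta_n$. Let $h_*$ be a global minimizer, and put

$$\lambda_*=\sigma\|h_*\|,\qquad A=H+\lambda_*I,\qquad \Delta(h)=m(h)-m(h_*).$$

We assume throughout that $A$ is positive definite. This is the "easy" case. It holds in particular if $g$ is not orthogonal to the eigenspace $\mathcal E_1$ of $\theta_1$. The model may still be nonconvex and have other stationary points. We exclude the trivial case $\theta_1=\theta_n$ and write

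$$\kappa=\frac{\theta_n+\lambda_*}{\theta_1+\lambda_*},\qquad \phi=\frac{\kappa+1}{\kappa-1},\qquad q=\frac{\sqrt\kappa-1}{\sqrt\kappa+1},\qquad \epsilon_j=\frac1{T_j(\phi)}=\frac{2q^j}{1+q^{2j}},$$

where $T_j$ is the Chebyshev polynomial of the first kind. For a convex quadratic with condition number $\kappa$, the number $\epsilon_j^2$ is the worst-case reduction of the objective gap in $j$ steps of the conjugate gradient method (CG).

For large $n$, the Lanczos method of [4, Section 6.2], modeled on the trust-region solver of [6], computes the minimizer $h_\ell$ of $m$ over the Krylov subspace $\mathcal K_\ell(H,g)$. The main convergence theorem of Jia, Liang, Shen and Zhang [10, Theorem 4.1] states that, for $g\not\perp\mathcal E_1$,

$$\Delta(h_\ell)\le2\|A\|\zeta_\ell^2,\qquad \|h_\ell-h_*\|\le2\sqrt\kappa\,\zeta_\ell,\qquad \zeta_\ell=\frac{2\|g\|q^{\ell-1}}{(\theta_n-\theta_1)(\phi^2-1)}.\tag{1.2}$$

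(Our index counts Krylov vectors, whereas the bound in [10] is indexed by polynomial degree.) Carmon and Duchi [1, Corollary 4], [2] proved

$$\Delta(h_\ell)\le36\,e^{-4\ell/\sqrt\kappa}\Delta(0),\tag{1.3}$$

together with sublinear bounds and lower bounds. Residual estimates are given in [7], and the trust-region counterpart is analyzed in [15, 11, 5].

These results concern the unrestarted method with starting point $0$. To limit storage, [10] adapts a restarting scheme that Zhang and Shen [14] introduced and analyzed for the trust-region subproblem. Given $h_0$ and integers $\ell,d\ge1$, one *cycle* computes

$$h_+\in\operatorname*{argmin}_{h\in\mathcal V}m(h),\qquad \mathcal V=\mathcal K_\ell(H,r_0)+\mathcal K_d(H,h_0),\qquad r_0=(H+\sigma\|h_0\|I)h_0+g.\tag{1.4}$$

For $h_0=0$ this gives $h_+=h_\ell$. For other starting points no convergence bound is given in [10], and a cycle might remain at a stationary point that is not a global minimizer. For a related method on the sphere, Hager and Park [9] prevent this by including an eigenvector for $\theta_1$ in every subspace.

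This paper sharpens [10, Theorem 4.1] and extends it to every starting point. Let $s=\min(\ell,d)$. We prove the following.

1. If $s\ge2$, then $\Delta(h_+)\le C\epsilon_s^2\Delta(h_0)$ for all $h_0$. The constant $C$ is explicit, is at most $6$ for $s\ge\sqrt\kappa+1$, and tends to $1$ as $s/\sqrt\kappa\to\infty$ (Theorem 3.1).

2. If $d>\ell\ge(8+3\ln\kappa)\sqrt\kappa$, then
$$\sup\frac{\Delta(h_+)}{\Delta(h_0)}=\epsilon_\ell^2,\tag{1.5}$$
where the supremum is over all dimensions, all models with the given $\kappa$, and all $h_0\ne h_*$ (Theorems 3.2 and 4.1). In this range the worst case for a cycle is the same as that of $\ell$ CG steps on a convex quadratic.

3. If $d\le\sqrt\kappa/2$, the same supremum equals $1$ (Theorem 4.2). Thus the length requirement $\sqrt\kappa+1$ in item 1 has the right order.

4. For $h_0=0$, both (1.2) and (1.3) improve for every $\ell$. For $\ell\ge2\sqrt\kappa$, the two bounds in (1.2) improve by factors of order $\kappa$ and $\sqrt\kappa$, and (1.3) is replaced by the optimal bound $\Delta(h_\ell)\le\epsilon_\ell^2\Delta(0)$ (Theorem 3.3).

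Section 2 collects properties of the model and of its minimizers over subspaces. Section 3 contains the convergence analysis and its application to nested restarting. Section 4 constructs worst-case examples, and section 5 concludes.

**Notation.** The norm $\|\cdot\|$ is Euclidean. For $B\succ0$, we set $\|v\|_B^2=v^{\rm T}Bv$ and write $\operatorname{dist}_B$ for the associated distance. The real polynomials of degree at most $j$ form $\mathbb P_j$, and $\mathcal K_j(H,v)=\{u(H)v:u\in\mathbb P_{j-1}\}$. Note that $\mathcal K_j(H,v)=\mathcal K_j(A,v)$. Finally, $U_j$ is the Chebyshev polynomial of the second kind. Arithmetic is exact.

## 2 The cubic regularization model

We start from the known optimality conditions.

**Theorem 2.1** ([4, Theorem 3.1]). *A vector $h$ is a global minimizer of (1.1) if and only if $(H+\lambda I)h=-g$ and $H+\lambda I\succeq0$, where $\lambda=\sigma\|h\|$. The minimizer is unique if $H+\lambda I\succ0$.*

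This theorem holds for arbitrary $g$ and symmetric $H$, so it also applies to the restriction of $m$ to a subspace. Put

$$\alpha=\theta_1+\lambda_*,\qquad \beta=\theta_n+\lambda_*,\qquad R=\|h_*\|=\lambda_*/\sigma,\qquad w=A^{-1}h_*.$$

Substituting $g=-Ah_*$ into $m$ gives the identity [2, Eq. (9)]

$$2\Delta(h)=\|h-h_*\|_A^2+\frac\sigma3(R-\|h\|)^2(R+2\|h\|).\tag{2.1}$$

For $\lambda\ge0$, we use the Lagrangian underlying the duality theory of [12]:

$$L_\lambda(h)=g^{\rm T}h+\frac12h^{\rm T}(H+\lambda I)h-\frac{\lambda^3}{6\sigma^2}-m(h_*).$$

**Lemma 2.1.** *Let $\lambda\ge0$, $\mu=\lambda_*-\lambda$ and $e=h-h_*$.*

*(i) $L_\lambda(h)\le\Delta(h)$, with equality if $\lambda=\sigma\|h\|$.*

*(ii) We have*

$$2L_\lambda(h)=\|e\|_A^2-\mu\big(2h_*^{\rm T}e+\|e\|^2\big)-D(\mu),\qquad D(\mu):=\frac{\mu^2(3\lambda_*-\mu)}{3\sigma^2}\ge\frac{2\mu^2R}{3\sigma}.\tag{2.2}$$

*(iii) If $h_+$ minimizes $m$ over a subspace $\mathcal V$ and $\lambda_+=\sigma\|h_+\|$, then $\Delta(h_+)=\min_{h\in\mathcal V}L_{\lambda_+}(h)$.*

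*Proof.* Part (i) follows from

$$\Delta(h)-L_\lambda(h)=\frac{(\sigma\|h\|-\lambda)^2(2\sigma\|h\|+\lambda)}{6\sigma^2}.$$

With (2.1), this also gives $2L_{\lambda_*}(h)=\|e\|_A^2$. Hence $2L_\lambda(h)=\|e\|_A^2-\mu\|h\|^2+(\lambda_*^3-\lambda^3)/(3\sigma^2)$. Expanding gives the identity in (ii), and the inequality follows from $\mu\le\lambda_*$.

For (iii), Theorem 2.1 applied on $\mathcal V$ shows that $L_{\lambda_+}$ is convex on $\mathcal V$ and stationary there at $h_+$. Now use (i). □

From now on, $\lambda_+=\sigma\|h_+\|$ and $\mu=\lambda_*-\lambda_+$. By (iii), any trial vector in $\mathcal V$ bounds $\Delta(h_+)$ through a quadratic function, and the trial vector may depend on $\mu$. The proofs in [1, 10] rescale a polynomial approximation of $h_*$. We instead correct it along an approximation of $w$. This resembles the Aubin–Nitsche duality argument for Galerkin methods. The vector $w$ also appears in the analysis of [11].

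**Lemma 2.2.** *Let $h_+$ minimize $m$ over a subspace $\mathcal V$, and suppose $\mu\ge0$. Then*

$$2\Delta(h_+)\le\|h-h_*-\mu w\|_A^2-\mu^2\|w\|_A^2-D(\mu)\qquad\text{for all }h\in\mathcal V.\tag{2.3}$$

*If moreover $\operatorname{dist}_A(w,\mathcal V)\le\delta\|w\|_A$ with $\delta<1$, then $E=\operatorname{dist}_A(h_*,\mathcal V)$ satisfies*

$$E^2\le2\Delta(h_+)\le\frac{E^2}{1-\delta^2},\qquad \mu\|w\|_A\le\frac E{1-\delta}.\tag{2.4}$$

*Proof.* Drop the term $-\mu\|e\|^2$ in (2.2) and use $h_*^{\rm T}e=w^{\rm T}Ae$. By Lemma 2.1(iii), this gives (2.3).

Put $t=\mu\|w\|_A$. Since $\operatorname{dist}_A(h_*+\mu w,\mathcal V)\le E+\delta t$, we obtain

$$0\le2\Delta(h_+)\le(E+\delta t)^2-t^2.$$

Therefore $t\le E/(1-\delta)$. The maximum of the right-hand side over $t$ is $E^2/(1-\delta^2)$. The lower bound in (2.4) follows from (2.1). □

## 3 A Lanczos cycle from an arbitrary point

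Let $\mathcal V$ and $h_+$ be given by (1.4), and put $s=\min(\ell,d)$ and $e_0=h_0-h_*$. For every real $\lambda$, the vector $(H+\lambda I)h_0+g$ is a linear combination of $r_0$ and $h_0$. This observation motivates the two Krylov subspaces in [14, 10]. It gives

$$h_0-u(A)\big[(H+\lambda I)h_0+g\big]\in\mathcal V\qquad(\lambda\in\mathbb R,\ u\in\mathbb P_{s-1}).\tag{3.1}$$

Since $g=r_0-(H+\sigma\|h_0\|I)h_0$, we also have

$$\mathcal K_{\min(\ell,d-1)}(H,g)\subseteq\mathcal V.\tag{3.2}$$

### 3.1 Polynomial approximations

Let $\omega=\ln(1/q)$, so that

$$\phi=\cosh\omega,\qquad \epsilon_j=\frac1{\cosh j\omega},\qquad \omega\ge\frac2{\sqrt\kappa}.\tag{3.3}$$

Define

$$\xi(x)=\frac{\beta+\alpha-2x}{\beta-\alpha},\qquad p_j(x)=\frac{T_j(\xi(x))}{T_j(\phi)}.$$

Then $p_j(0)=1$, $|p_j|\le\epsilon_j$ on $[\alpha,\beta]$, and $p_j(x)\ge1$ for $x\le0$. For $j\ge1$, put

$$\delta_j=\frac{2\epsilon_j}{1+\epsilon_j^2},\qquad \chi_j=\frac1{\sqrt{1-\delta_j^2}}=\frac{1+\epsilon_j^2}{1-\epsilon_j^2}=\frac{\cosh2j\omega+3}{\cosh2j\omega-1}.\tag{3.4}$$

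**Lemma 3.1.** *Let $j\ge1$ and $\mathcal K=\mathcal K_{2j-1}(H,g)$.*

*(i) There is a polynomial $\rho_j$ with $|\rho_j|\le\delta_j$ on $[\alpha,\beta]$ and $w-\rho_j(A)w\in\mathcal K$. In particular, $\operatorname{dist}_A(w,\mathcal K)\le\delta_j\|w\|_A$.*

*(ii) $\displaystyle\operatorname{dist}_A(h_*,\mathcal K)\le\alpha\epsilon_j\frac{1+\epsilon_j}{1-\epsilon_j}\|w\|_A$.*

*Proof.* For (i), take $\rho_j=1-(1-p_j)^2/(1+\epsilon_j^2)$. On $[\alpha,\beta]$ we have $(1-\epsilon_j)^2\le(1-p_j)^2\le(1+\epsilon_j)^2$, so $|\rho_j|\le\delta_j$. Moreover, $1-\rho_j(x)=x^2u(x)$ with $u\in\mathbb P_{2j-2}$. Since $A^2w=-g$, we get $w-\rho_j(A)w=-u(A)g\in\mathcal K$.

For (ii), write $p_j(x)=\prod_i(1-x/z_i)$ with $z_i\in(\alpha,\beta)$, and let $b=\sum_i1/z_i$. Then $\epsilon_j=p_j(\alpha)\ge1-\alpha b$, so $b\ge(1-\epsilon_j)/\alpha$. The polynomial

$$\psi(x)=\frac{p_j(x)(1-p_j(x))}{bx}$$

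has degree $2j-1$ and $\psi(0)=1$. Thus $h_*-\psi(A)h_*\in\mathcal K$, and

$$\|\psi(A)h_*\|_A=b^{-1}\|p_j(A)(I-p_j(A))w\|_A\le b^{-1}\epsilon_j(1+\epsilon_j)\|w\|_A.\qquad\square$$

### 3.2 Convergence

After a restart, $\mu$ may have either sign. We first treat the case not covered by Lemma 2.2.

**Lemma 3.2.** *If $\mu\le0$, then $\Delta(h_+)\le\epsilon_s^2\Delta(h_0)$.*

*Proof.* Let $L=L_{\lambda_+}$, $A_+=A-\mu I\succ0$ and $\hat h=-A_+^{-1}g$. Then $L(v)=L(\hat h)+\frac12\|v-\hat h\|_{A_+}^2$ for all $v$, and $L(\hat h)\le L(h_*)\le\Delta(h_*)=0$.

Write $p_s(x)/p_s(\mu)=1-(x-\mu)u(x)$ with $u\in\mathbb P_{s-1}$. By (3.1), $\mathcal V$ contains

$$h=h_0-u(A)(A_+h_0+g)=\hat h+\frac{p_s(A)}{p_s(\mu)}(h_0-\hat h).$$

Since $p_s(\mu)\ge1$, Lemma 2.1 gives

$$\Delta(h_+)\le L(h)\le\epsilon_s^2L(h_0)+(1-\epsilon_s^2)L(\hat h)\le\epsilon_s^2\Delta(h_0).\qquad\square$$

**Theorem 3.1.** *Suppose $A\succ0$. Let $h_0\in\mathbb R^n$ be arbitrary, let $h_+$ be given by (1.4), and let $s=\min(\ell,d)$.*

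*(i) If $s\ge2$, then*

$$\Delta(h_+)\le\chi_{\lfloor s/2\rfloor}^2\,\epsilon_s^2\,\Delta(h_0).\tag{3.5}$$

*In particular, $\Delta(h_+)\le6\epsilon_s^2\Delta(h_0)\le\frac12\Delta(h_0)$ if $s\ge\sqrt\kappa+1$.*

*(ii) If $s\ge1$ and $h_0\ne0$, then*

$$\Delta(h_+)\le\epsilon_s^2\Delta(h_0)+(1-\epsilon_s^2)\frac{\|h_0-h_*\|^4}{8\|h_0\|_{A^{-1}}^2}.\tag{3.6}$$

*Proof.* By Lemma 3.2, we may assume $\mu\ge0$. Write $p_s(x)=1-xu(x)$ with $u\in\mathbb P_{s-1}$.

For (i), relation (3.1) with $\lambda=\lambda_*$ shows that $\mathcal V$ contains $h_0-u(A)Ae_0=h_*+p_s(A)e_0$. By (2.1),

$$\operatorname{dist}_A(h_*,\mathcal V)^2\le\epsilon_s^2\|e_0\|_A^2\le2\epsilon_s^2\Delta(h_0).$$

Let $j=\lfloor s/2\rfloor$. By (3.2), $\mathcal K_{2j-1}(H,g)\subseteq\mathcal V$. Lemma 3.1(i) therefore allows $\delta=\delta_j$ in (2.4), which proves (3.5). If $s\ge\sqrt\kappa+1$, then $s\omega\ge2j\omega\ge2$. Since $\cosh2>3.76$, we get $\chi_j^2\le(6.76/2.76)^2<6$ and $6\epsilon_s^2<\frac12$.

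For (ii), let $L=L_{\lambda_+}$ and $v=\nabla L(h_0)=Ae_0-\mu h_0$. By (3.1), $h=h_0-u(A)v\in\mathcal V$. The Hessian of $L$ is $A-\mu I\preceq A$, and $2u(x)-xu(x)^2=(1-p_s(x)^2)/x$. Hence

$$2L(h)\le2L(h_0)-v^{\rm T}\big(2u(A)-Au(A)^2\big)v\le2L(h_0)-(1-\epsilon_s^2)\|v\|_{A^{-1}}^2.$$

By (2.2),

$$\begin{aligned}\|v\|_{A^{-1}}^2&=\|e_0\|_A^2-2\mu h_0^{\rm T}e_0+\mu^2\|h_0\|_{A^{-1}}^2\\&=2L(h_0)+D(\mu)-\mu\|e_0\|^2+\mu^2\|h_0\|_{A^{-1}}^2\\&\ge2L(h_0)-\frac{\|e_0\|^4}{4\|h_0\|_{A^{-1}}^2}.\end{aligned}$$

Combining these estimates with $\Delta(h_+)\le L(h)$ and $L(h_0)\le\Delta(h_0)$ gives (3.6). □

**Remark 3.1.** The last term in (3.6) is $O(\Delta(h_0)^2)$ as $h_0\to h_*$. Thus the local contraction factor is at most $\epsilon_s^2$ for every $s\ge1$.

Theorem 3.1 also applies within an unrestarted run. If $h_0=h_k$ and $\ell=d=s$, then $\mathcal V\subseteq\mathcal K_{k+s}(H,g)$. Therefore $\Delta(h_{k+s})\le\chi_{\lfloor s/2\rfloor}^2\epsilon_s^2\Delta(h_k)$ for all $k$ and all $s\ge2$. The bounds (1.2) and (1.3) give no such comparison with the current error.

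**Remark 3.2.** Inequalities (3.5) and (3.6) remain true if $\epsilon_j$ is replaced by

$$\min\{\|p(A)\|:p\in\mathbb P_j,\ p(0)=1\},$$

with $\chi_j=(1+\epsilon_j^2)/(1-\epsilon_j^2)$. They then reflect clustered and isolated eigenvalues in the same way as the CG bounds. Indeed, the proofs use only $p_j(0)=1$, $\|p_j(A)\|\le\epsilon_j$, and $p_j\ge1$ on $(-\infty,0]$. A minimizing polynomial with the last property exists, because replacing a factor $1-cx$ by $1-\max(\operatorname{Re}c,0)x$ does not increase its modulus for $x>0$.

### 3.3 The exact contraction factor

For longer cycles, the factor $\chi_{\lfloor s/2\rfloor}^2$ can be removed. We choose the polynomial that approximates $w$ so that it is proportional to $p_\ell$ at the extremal points of $p_\ell$.

**Theorem 3.2.** *Suppose $A\succ0$ and $d>\ell\ge(8+3\ln\kappa)\sqrt\kappa$. Then, for every $h_0\in\mathbb R^n$,*

$$\Delta(h_+)\le\epsilon_\ell^2\,\Delta(h_0).$$

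*Proof.* By Lemma 3.2, we may assume $\mu\ge0$. Dividing $m$ by $\alpha$, we may also assume $\alpha=1$ and $\beta=\kappa$. Put $p=p_\ell$, $\epsilon=\epsilon_\ell$ and $z=\ell/\sqrt\kappa$. Then $\ell\omega\ge2z$. Since $e^z/z$ increases for $z\ge1$ and $8+3\ln\kappa\le8\kappa$,

$$e^z\ge\tfrac18e^8\kappa^2z\ge288\,\kappa^2z.\tag{3.7}$$

*Step 1: a bound for $\mu$.* By (3.2), $\mathcal K_\ell(H,g)\subseteq\mathcal V$. Let $j=\lceil\ell/2\rceil$, so that $2j-1\le\ell$ and $\epsilon_j\le2e^{-z}\le\frac1{10}$. Lemma 3.1 and (2.4) give

$$\mu\le\epsilon_j\frac{(1+\epsilon_j)(1+\epsilon_j^2)}{(1-\epsilon_j)^3}\le2\epsilon_j\le4e^{-z}\le\frac1{72\kappa^2z}.\tag{3.8}$$

*Step 2: the trial vector.* Define

$$\Omega(x)=\frac{(\xi(x)^2-1)\,U_{\ell-1}(\xi(x))}{\sinh\omega\,\sinh\ell\omega},\qquad N=1+4\kappa z,\qquad \rho=Np-(N-1)\Omega,\qquad c=\rho'(0).$$

Then $\rho\in\mathbb P_{\ell+1}$ and $\Omega(0)=\rho(0)=1$.

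To compute $c$, write $\xi(x)=\cosh\eta$ near $x=0$. At $x=0$ we have $\eta=\omega$ and $d\eta/dx=-1/\sqrt\kappa$. The polynomials $p$ and $\Omega$ are proportional to $\cosh\ell\eta$ and $\sinh\eta\sinh\ell\eta$, respectively. Hence

$$p'(0)=-z\tanh\ell\omega,\qquad \Omega'(0)=-\frac{\kappa+1}{2\kappa}-z\coth\ell\omega,$$

and so

$$c=4\kappa z\Big(\frac{\kappa+1}{2\kappa}+\frac{2z}{\sinh2\ell\omega}\Big)-z\tanh\ell\omega.$$

Since $0\le2z/\sinh2\ell\omega\le\frac12$, we get $c\le6\kappa z$ and $2c\ge4\kappa z+2z\ge N+z$. By (3.8), it follows that $2c^2\mu\le z\le2c-N$. Thus $\tau:=1-c\mu$ lies in $[0,1]$, and

$$1-N\mu-\tau^2=(2c-N)\mu-c^2\mu^2\ge c^2\mu^2.\tag{3.9}$$

The trial vector is

$$h=h_*+\tau p(A)e_0+\mu\big(w-\rho(A)w\big).$$

It equals $\tau p(A)h_0+f(A)h_*$, where

$$f(x)=1-\tau p(x)+\mu\frac{1-\rho(x)}x\in\mathbb P_\ell,\qquad f(0)=1-\tau-c\mu=0.$$

Therefore $h\in\mathcal K_{\ell+1}(H,h_0)+\mathcal K_\ell(H,g)\subseteq\mathcal V$.

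*Step 3: a scalar inequality.* We claim that, for $x\in[1,\kappa]$ and all real $X,Y$,

$$\big(\tau p(x)Y-\rho(x)X\big)^2-X^2\le\epsilon^2\big[(1-N\mu)Y^2-2NXY\big].\tag{3.10}$$

Write $\xi(x)=\cos\vartheta$ and $S=|\sin\ell\vartheta|$. Since $\sinh\omega\ge2/\sqrt\kappa$ and $\coth\ell\omega\le2$,

$$p^2=\epsilon^2(1-S^2),\qquad |\Omega|\le\frac S{\sinh\omega\sinh\ell\omega}\le\sqrt\kappa\,\epsilon S.$$

Hence $|\rho|\le M:=2\sqrt\kappa N\epsilon$. By (3.7), $M\le20\kappa^{3/2}ze^{-2z}\le\frac12$.

The right-hand side of (3.10) minus its left-hand side is $PY^2+2QXY+(1-\rho^2)X^2$. By (3.9), its coefficients satisfy

$$\begin{aligned}P&=\epsilon^2(1-N\mu)-\tau^2p^2\ge\epsilon^2(\tau^2S^2+c^2\mu^2),\\ Q&=\tau p\rho-N\epsilon^2=-\tau N\epsilon^2S^2-\tau(N-1)p\Omega-c\mu N\epsilon^2.\end{aligned}$$

It follows that $|Q|\le M\epsilon(\tau S+c\mu)$. Thus $Q^2\le2M^2P\le(1-M^2)P\le(1-\rho^2)P$. The quadratic form is positive semidefinite, which proves (3.10).

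*Step 4: summation.* Apply (3.10) at each eigenvalue of $A$, taking for $Y$ and $X$ the coordinates of $A^{1/2}e_0$ and $\mu A^{1/2}w$ in an orthonormal eigenbasis. Put $\nu=N\mu$ and $R_0=\|h_0\|$. Summing, and using (2.3) and $\|e_0\|_A\ge\|e_0\|$, we obtain

$$\begin{aligned}2\Delta(h_+)&\le\epsilon^2\big[(1-\nu)\|e_0\|_A^2-2\nu h_*^{\rm T}e_0\big]-D(\mu)\\&\le\epsilon^2\big[\|e_0\|_A^2+\nu(R^2-R_0^2)\big]-D(\mu).\end{aligned}$$

Next,

$$\nu(R^2-R_0^2)\le\frac\sigma3(R-R_0)^2(R+2R_0)+\frac{\nu^2R}\sigma.$$

This is clear for $R_0\ge R$. For $R_0<R$, it follows from the arithmetic–geometric mean inequality and

$$4R(R+2R_0)-3(R+R_0)^2=(R-R_0)(R+3R_0)\ge0.$$

Finally, (2.1), (2.2) and $N\epsilon\le M/2\le\frac14$ give

$$2\Delta(h_+)\le2\epsilon^2\Delta(h_0)+\Big(N^2\epsilon^2-\frac23\Big)\frac{\mu^2R}\sigma\le2\epsilon^2\Delta(h_0).\qquad\square$$

### 3.4 The basic Lanczos method

We now take $h_0=0$, so that $h_+=h_\ell$. Let $x_\ell$ be the $\ell$th CG iterate for $Ax=-g$, started at $0$. It is the $A$-orthogonal projection of $h_*$ onto $\mathcal K_\ell(H,g)$. The Euclidean norms of these CG iterates are nondecreasing [13, Theorem 2.1], so $\|x_\ell\|\le R$.

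This implies the known inequality $\sigma\|h_\ell\|\le\lambda_*$ (see [3]). Indeed, $h_\ell$ and $x_\ell$ solve the same projected system with shifts $\sigma\|h_\ell\|$ and $\lambda_*$. If the first shift were larger, then $\|h_\ell\|\le\|x_\ell\|\le R$, a contradiction. Thus $0\le\mu\le\lambda_*$.

**Theorem 3.3.** *Suppose $A\succ0$. Let $\ell\ge1$ and $j=\lceil\ell/2\rceil$.*

*(i) $\|x_\ell-h_*\|_A^2\le2\Delta(h_\ell)\le\chi_j^2\|x_\ell-h_*\|_A^2$. Here $\chi_j^2\le\frac43$ if $\ell\ge2\sqrt\kappa$.*

*(ii) $\Delta(h_\ell)\le3\epsilon_\ell^2\Delta(0)$. If $\ell\ge2\sqrt\kappa$, then $\Delta(h_\ell)\le\epsilon_\ell^2\Delta(0)$.*

*(iii) Both inequalities in (1.2) hold with $\zeta_\ell$ replaced by*

$$\min\Big\{\frac1{\sqrt2},\ \frac{\chi_j}{1+\sqrt\kappa}\Big\}\,\zeta_\ell.$$

*Proof.* The inequalities in (i) follow from (2.4) and Lemma 3.1(i). If $\ell\ge2\sqrt\kappa$, then $\epsilon_j\le1/\cosh2<2-\sqrt3$. Hence $\delta_j\le\frac12$ and $\chi_j^2\le\frac43$.

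For (ii), put $\epsilon=\epsilon_\ell$ and $t=\mu/\lambda_*\in[0,1]$. Then

$$D(\mu)=\lambda_*R^2\big(t^2-\tfrac13t^3\big),\qquad 2\Delta(0)=\|h_*\|_A^2+\tfrac13\lambda_*R^2.$$

Lemma 2.1 with the trial vector $h_*-p_\ell(A)h_*$ gives

$$2\Delta(h_\ell)\le\epsilon^2\|h_*\|_A^2+\lambda_*R^2\big[(2\epsilon-\epsilon^2)t-t^2+\tfrac13t^3\big].$$

On $[0,1]$ the bracket is largest at $t=\epsilon$, where it equals $\epsilon^2-\frac23\epsilon^3$. This proves the first bound.

For $\ell\ge2\sqrt\kappa$, use instead $h=h_*-p_\ell(A)h_*+\mu(w-\rho_j(A)w)$ in (2.3). Since $\delta_j\le\frac12$,

$$\begin{aligned}2\Delta(h_\ell)&\le\|p_\ell(A)h_*\|_A^2+2\mu\,h_*^{\rm T}p_\ell(A)\rho_j(A)h_*-D(\mu)\\&\le\epsilon^2\|h_*\|_A^2+\lambda_*R^2\big[\epsilon t-t^2+\tfrac13t^3\big].\end{aligned}$$

For $t\le\frac34$, the bracket is at most $\epsilon t-\frac34t^2\le\frac13\epsilon^2$. For $t>\frac34$, it is at most $t(\epsilon-\frac23t)$, which is negative because $\epsilon<\frac12$. This proves the second bound.

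For (iii), it suffices to prove the objective bound, since $\alpha\|h_\ell-h_*\|^2\le2\Delta(h_\ell)$. A direct calculation gives

$$\zeta_\ell=\frac{(\sqrt\alpha+\sqrt\beta)^2}{2\alpha\beta}\,q^\ell\|g\|.$$

Consider the polynomial of Bernstein–Szegő type

$$\psi(x)=\frac{T_\ell(\xi(x))-qT_{\ell-1}(\xi(x))}{T_\ell(\phi)-qT_{\ell-1}(\phi)},\qquad \psi(0)=1.$$

Its denominator is $\frac12q^{-\ell}(1-q^2)$. For $\xi(x)=\cos\vartheta$, its numerator is $\operatorname{Re}[e^{{\rm i}(\ell-1)\vartheta}(e^{{\rm i}\vartheta}-q)]$. The square of the numerator is therefore at most $1-2q\xi(x)+q^2=4qx/(\beta-\alpha)$. Since $\|Ah_*\|=\|g\|$,

$$\|x_\ell-h_*\|_A^2\le\|\psi(A)h_*\|_A^2\le\frac{(\sqrt\alpha+\sqrt\beta)^2}{\alpha\beta}q^{2\ell}\|g\|^2=\frac{4\beta\zeta_\ell^2}{(1+\sqrt\kappa)^2}.$$

With (i), this gives the second entry of the minimum.

For the first entry, we use the estimate $\min_{h\in\mathcal K_\ell(H,g)}\|h-h_*\|\le\zeta_\ell$. It is derived from Bernstein's best approximation of $1/(x-\phi)$ in the proof of [10, Theorem 4.1], and that derivation needs only $A\succ0$. Let $v\in\mathcal K_\ell(H,g)$ have norm $R$ and make the smallest angle $\vartheta\in[0,\pi/2]$ with $h_*$. Then

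$$\|v-h_*\|^2=2R^2(1-\cos\vartheta)\le2R^2\sin^2\vartheta\le2\zeta_\ell^2.$$

By (2.1), $\Delta(h_\ell)\le\Delta(v)\le\beta\zeta_\ell^2$. □

**Remark 3.3.** We have $\epsilon_\ell^2<4q^{2\ell}\le4e^{-4\ell/\sqrt\kappa}$. Thus (ii) lowers the constant $36$ in (1.3) to $12$ for all $\ell$, and to $4$ for $\ell\ge2\sqrt\kappa$. It also retains the better convergence factor $q^2$ of (1.2).

### 3.5 The nested restarting procedure

An iteration of [10, Algorithm 2] applies (1.4) to $h^{(k)}$, with $(\ell,d)$ denoted there by $(k_i,m_i)$. It then obtains $h^{(k+1)}$ by minimizing $m$ over an affine set that contains the output of the cycle. We use only the fact that this second step does not increase $m$. The next result therefore holds for any number of stored corrections.

**Theorem 3.4.** *Suppose $A\succ0$. Let $h^{(k)}$ be the iterates of the nested restarting method, and let $s=\min(\ell,d)$.*

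*(i) If $s\ge\sqrt\kappa+1$, then for every $h^{(0)}$,*

$$\Delta(h^{(k)})\le\big(\chi_{\lfloor s/2\rfloor}\epsilon_s\big)^{2k}\Delta(h^{(0)})\le2^{-k}\Delta(h^{(0)}).$$

*Under the assumptions of Theorem 3.2, $\Delta(h^{(k)})\le\epsilon_\ell^{2k}\Delta(h^{(0)})$.*

*(ii) If $h^{(0)}=0$ and $\ell\ge3\sqrt\kappa$, then for every $d\ge1$ and $k\ge1$,*

$$\Delta(h^{(k)})\le\tfrac94\,\epsilon_\ell^2\,\epsilon_s^{2(k-1)}\Delta(0).$$

*Proof.* Part (i) follows by iterating Theorems 3.1(i) and 3.2.

For (ii), write $\Delta_k=\Delta(h^{(k)})$ and $\gamma=\epsilon_s^2$. Let $j=\lceil\ell/2\rceil$, so that $\epsilon_j\le1/\cosh3<\frac1{10}$. The sequence $\Delta_k$ is nonincreasing. By Theorem 3.3(i) and Lemma 3.1(ii), for $k\ge1$,

$$\|h^{(k)}-h_*\|_A\le\sqrt{2\Delta_1}\le\alpha\epsilon_j\frac{1+\epsilon_j^2}{(1-\epsilon_j)^2}\|w\|_A\le\tfrac54\alpha\epsilon_j\|w\|_A.$$

Since $\|\cdot\|_{A^{-1}}\le\alpha^{-1}\|\cdot\|_A$ and $\|h_*\|_{A^{-1}}=\|w\|_A$, it follows that $\|h^{(k)}\|_{A^{-1}}\ge\frac78\|w\|_A$. Also, $\|h^{(k)}-h_*\|^2\le2\Delta_k/\alpha$. Put

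$$y_k=\frac{32\,\Delta_k}{49\,\alpha^2\|w\|_A^2}.$$

Then (3.6) and the bound on $\Delta_1$ give

$$y_{k+1}\le\gamma y_k+(1-\gamma)y_k^2,\qquad y_1\le\tfrac{25}{49}\epsilon_j^2\le\tfrac1{196}.$$

Hence $(1-\gamma)y_k\le\frac{196}{195}(y_k-y_{k+1})$ and $y_{k+1}\le\gamma y_k\exp((1-\gamma)y_k/\gamma)$. Multiplying these bounds and telescoping the exponents gives

$$y_k\le\gamma^{k-i}y_i\exp\Big(\frac{196\,y_i}{195\,\gamma}\Big)\qquad(k\ge i\ge1).\tag{3.11}$$

If $s\le j$, then $y_1/\gamma\le\frac{25}{49}$. Taking $i=1$ in (3.11) gives $y_k\le e^{100/195}\gamma^{k-1}y_1$.

If $s>j$, then $2\lfloor s/2\rfloor\ge j$, so $\chi_{\lfloor s/2\rfloor}\le\frac{13}9$ by (3.4). By (3.5), $y_2\le2.1\,\gamma y_1$. Taking $i=2$ in (3.11) gives $y_k\le2.1\,e^{2.1/195}\gamma^{k-1}y_1$ for $k\ge2$.

In both cases $\Delta_k\le\frac94\gamma^{k-1}\Delta_1$. Finally, $\Delta_1\le\epsilon_\ell^2\Delta(0)$ by Theorem 3.3(ii). □

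**Remark 3.4.** A cycle uses $O(\ell+d)$ products with $H$. With $\ell=d=\lceil\sqrt\kappa\rceil+1$, part (i) reduces the gap by a factor $\varepsilon\le\frac12$ in $O(\sqrt\kappa\ln(1/\varepsilon))$ products, from any starting point. The Krylov subspaces have dimension $O(\sqrt\kappa)$, independently of $\varepsilon$.

## 4 Worst-case examples

All examples use the following construction. Given $A\succ0$, $h_*\ne0$ and $\sigma>0$, put $H=A-\sigma\|h_*\|I$ and $g=-Ah_*$. By Theorem 2.1, $h_*$ is the global minimizer of the resulting model. The residual at $h_0$ is

$$r_0=A(h_0-h_*)-\sigma\big(\|h_*\|-\|h_0\|\big)h_0.\tag{4.1}$$

For $s\ge1$, let

$$B_s=\operatorname{diag}(b_0,\dots,b_s),\qquad b_i=1+(\kappa-1)\sin^2\frac{i\pi}{2s}.$$

The next lemma is the classical worst case for CG; see [8]. We include its short proof.

**Lemma 4.1.** *For $B=B_s$, there is a vector $y$ with nonzero entries such that $\operatorname{dist}_B(y,\mathcal K_s(B,By))\ge\epsilon_s\|y\|_B$.*

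*Proof.* Let $l_i$ be the Lagrange basis polynomials for the nodes $b_i$. The sign of $l_i(0)$ is $(-1)^i=T_s(\xi(b_i))$, so $\sum_i|l_i(0)|=T_s(\phi)$. Choose $y$ with $b_iy_i^2=|l_i(0)|$. Then $\|y\|_B^2=1/\epsilon_s$. For $p\in\mathbb P_s$ with $p(0)=1$, the Cauchy–Schwarz inequality gives

$$1=\sum_il_i(0)p(b_i)\le\|y\|_B\,\|p(B)y\|_B.$$

Hence $\|p(B)y\|_B\ge\epsilon_s\|y\|_B$. □

**Theorem 4.1.** *Fix $\kappa>1$ and $\ell,d\ge1$, and let $s=\min(\ell,d)$. Over models with condition number $\kappa$ and $g\not\perp\mathcal E_1$, and over starting points $h_0\ne h_*$,*

$$\sup\frac{\Delta(h_+)}{\Delta(h_0)}\ge\epsilon_s^2,\qquad \sup\frac{\Delta(h_\ell)}{\Delta(0)}\ge\epsilon_\ell^2.$$

*Proof.* Take $B$ and $y$ from Lemma 4.1. Let $A=\operatorname{diag}(1,B)$, and let $t>0$ be small.

*Case I: $s=\ell$.* Choose $h_0=(1,0)$, $h_*=(1,ty)$ and $\sigma=2$. Then $h_0$ is an eigenvector of $A$. By (4.1), the second block of $r_0$ is $-tBy$.

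*Case II: $s=d$.* Choose $h_0=(1,tBy)$, $h_*=(a,tBy-ty)$ and $\sigma=t^{-3}$, where $a>0$ is determined by $\|h_*\|=\|h_0\|+t^3$. Then $a=1+O(t^2)$. By (4.1), $r_0=(-a,0)$, which is an eigenvector of $A$.

In both cases $\mathcal V\subseteq\mathbb R\times\mathcal K_s(B,By)$. By (2.1) and Lemma 4.1,

$$2\Delta(h_+)\ge t^2\epsilon_s^2\|y\|_B^2,\qquad 2\Delta(h_0)=t^2\|y\|_B^2+O(t^3).$$

Letting $t\to0$ proves the first inequality.

The second inequality follows from the reduction to a quadratic that is also behind [1, Theorem 5]. Take $s=\ell$, $A=B$ and $h_*=y$. Then $2\Delta(h_\ell)\ge\epsilon_\ell^2\|y\|_B^2$, while $2\Delta(0)\to\|y\|_B^2$ as $\sigma\to0$. □

Theorems 3.2 and 4.1 prove (1.5). Theorem 4.1 also shows that the second bound in Theorem 3.3(ii) is optimal. In Cases I and II, the last term of (3.6) is $O(t^4)$. Hence the coefficient $\epsilon_s^2$ in (3.6) cannot be lowered for any pair $(\ell,d)$.

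We finally show that contraction from every point requires $d$ to be of order $\sqrt\kappa$.

**Theorem 4.2.** *If $1\le d\le\sqrt\kappa/2$, there are a model with condition number $\kappa$ and $g\not\perp\mathcal E_1$, and a stationary point $h_0$ with $\Delta(h_0)>0$, such that $h_+=h_0$ for every $\ell\ge1$.*

*Proof.* Let $A=B_d$. Let $h_0\in\mathbb R^{d+1}$ have first and last entries $1/\sqrt2$ and all other entries $1$. The Lobatto and Gauss quadrature rules for the Chebyshev weight are both exact on $\mathbb P_{2d-1}$. Therefore

$$h_0^{\rm T}f(A)h_0=\sum_{i=1}^df(z_i),\qquad z_i=1+(\kappa-1)\sin^2\frac{(2i-1)\pi}{4d},\qquad f\in\mathbb P_{2d-1}.$$

Taking $f(x)=(x-\mu)u(x)^2$ with $u\in\mathbb P_{d-1}$ shows that $A-\mu I$ is positive definite on $\mathcal K_d(A,h_0)$ whenever $\mu<z_1$.

Put $S_k=h_0^{\rm T}A^{-k}h_0$. We claim that $2S_1/S_2<z_1$. For $d=1$ we have $\kappa\ge4$, and so $2S_1/S_2<2(1+1/\kappa)\le\frac52\le z_1$. For $d\ge2$ we have $S_2\ge\frac12$ and

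$$S_1\le\frac12+\frac1{2(\kappa-1)}\sum_{i=1}^{2d-1}\csc^2\frac{i\pi}{2d}=\frac12+\frac{4d^2-1}{6(\kappa-1)}\le\frac23.$$

Concavity of the sine gives $\sin\frac\pi{4d}\ge\frac2d\sin\frac\pi8$. Hence $z_1\ge1+15\sin^2\frac\pi8>3>\frac83$, which proves the claim.

Choose $\mu\in(2S_1/S_2,z_1)$ and put $h_*=(I-\mu A^{-1})h_0$. Then

$$\|h_*\|^2-\|h_0\|^2=\mu(\mu S_2-2S_1)>0,$$

so we may take $\sigma=\mu/(\|h_*\|-\|h_0\|)$. Since $S_1\ge S_2$, we have $\mu>2$. The first entry of $h_*$ is therefore nonzero, and $g\not\perp\mathcal E_1$.

By (4.1), $r_0=0$. Thus $\mathcal V=\mathcal K_d(A,h_0)$, and $H+\sigma\|h_0\|I=A-\mu I$ is positive definite on $\mathcal V$. By Theorem 2.1, $h_0$ is the unique minimizer of $m$ over $\mathcal V$. Since $h_0\ne h_*$, we have $\Delta(h_0)>0$. □

## 5 Conclusions

In the easy case, a restart cycle whose two Krylov lengths are at least $\sqrt\kappa+1$ contracts the gap to the global minimum from every starting point. The order $\sqrt\kappa$ is necessary for the length $d$. When $d>\ell\ge(8+3\ln\kappa)\sqrt\kappa$, the worst-case contraction factor is exactly that of $\ell$ CG steps. The same analysis sharpens the linear convergence bounds of [10, 1] and gives explicit rates for nested restarting.

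Our lower bounds concern a single cycle, so the nested step may give better rates over many cycles. We have not determined whether the logarithm in Theorem 3.2 is needed, or whether short cycles started at the origin always converge to the global minimizer.
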